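# The Sample Cost of Learnable Thresholds in Ensemble Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble selective classification, proposed by Zhang, Chen, Li and Sun, ranks the predictions of a fixed classifier by a weighted sum of $T$ confidence scores, each passed through a tanh unit with temperature $\beta$ and a learnable threshold. Their analysis bounds the excess area under the risk-coverage curve (AURC) from $N$ calibration samples by $\sqrt{T/N}$, up to logarithmic factors and smoothing bias. We show that the logarithms cannot all be removed. At every temperature, the resulting selectors have VC dimension $(1+o(1))T\log_2T$, although their linear limit has dimension at most $T+1$. The lower bound holds with equal weights, on arbitrarily short intervals, and for every analytic activation that is not an exponential polynomial. For noiseless problems with error rate one half, $T\log_2T$ is the sharp worst-case sample threshold for beating a random ranking by a constant. If $\beta$ is fixed and all ensemble scores have density at most $L$, where $L\ge C_\beta T^2$, the minimax excess AURC has order $\sqrt{T\log\min\{T,\log L\}/N}$, capped at one. The construction also shows that one-hidden-layer networks with such activations, $T$ units, at least $2T$ inputs and $W$ arbitrarily small parameters have VC dimension $\Omega(W\log T)$.

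## 1 Introduction

In selective classification (SC), a confidence scorer decides which predictions of a classifier are kept and which are withheld [2]. Its quality over all coverage levels is summarized by the AURC. Because the best scorer changes from one deployment to another, Zhang et al. [1] learn a combination of $T$ given scorers from $N$ labeled calibration samples. They consider a linear combination, called SCR, and a combination of smoothed threshold units, called SLR. The latter is their main model.

Both models have $O(T)$ parameters. From their generalization bound for SLR, the authors of [1] conclude that $N$ need only dominate $T$, "perhaps up to logarithmic factors." There is good reason to expect that the logarithms are artifacts. Each unit reads one bounded score, its threshold is bounded, and its slope is fixed. The units therefore cannot saturate, and at a high temperature SLR is a small perturbation of SCR. The classical superlinear capacity bounds for one-hidden-layer networks rely on saturation.

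In this paper, **we show that smoothing does not reduce the leading-order capacity of the thresholds, whatever the temperature**. Each threshold can store about $\log_2T$ bits, and suitable score vectors read all of them. We then determine, up to constants, how much of this capacity survives a density bound of order $T^2$ or larger. Our contributions are

- **Constructing** score vectors that read almost $\log_2T$ bits from almost every threshold, using equal weights and no saturation (Sec. 3.2);
- **Determining** the VC dimension of SLR with its leading constant, and the sharp sample threshold for balanced noiseless problems (Thms. 3 and 4);
- **Deriving** matching upper and lower bounds on the excess AURC under a density bound $L\ge C_\beta T^2$, attained by the SoftRank-AURC objective of [1] with normalized weights and sufficiently little rank smoothing (Thm. 5);
- **Improving** the $\Omega(W)$ lower bound of Lee, Bartlett and Williamson [10] for networks with arbitrarily small parameters to $\Omega(W\log T)$, for analytic activations that are not exponential polynomials and at least $2T$ inputs (Cor. 6).

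## 2 Technical Background & Related Work

**Scorers and AURC** We write $[n]\doteq\{1,\dots,n\}$ and $\log$ for the natural logarithm. The letter $C$ denotes absolute constants that may change between occurrences. An observation is a pair $(\boldsymbol x,\eta)$, where $\boldsymbol x\in(0,1)^T$ collects the normalized base scores and $\eta\in\{0,1\}$ indicates a classifier error. As in the analysis of [1], the normalized scores are fixed maps.

For a scorer $s$, let $Q_s$ be the probability mass ranked above $\boldsymbol x$, with ties broken uniformly at random. Then $Q_s$ is uniform on $(0,1)$, and [3, 1]

$$\mathrm{AURC}(s)=\int_0^1\frac{\Pr(\eta=1,\ Q_s\le c)}{c}\,dc=\mathbb E[-\eta\log Q_s].\tag{2.1}$$

**The existing guarantee** With $\sigma$ the logistic function, the SoftRank-AURC loss is

$$\mathcal L_A(S;\kappa)\doteq-\frac1N\sum_{i}\eta_i\log\widehat q_i,\qquad \widehat q_i\doteq\frac1N\sum_j\sigma\Big(\frac{S(\boldsymbol x_j)-S(\boldsymbol x_i)}{\kappa}\Big).\tag{2.2}$$

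Theorem 2 and Eq. (B.1) of [1] bound the excess AURC of its minimizer. At constant confidence, the bound is a smoothing term plus a term of order

$$\log(eN)\sqrt{T\log\big(CN/(\kappa\min\{\beta,1\})\big)/N}.\tag{2.3}$$

No lower bound is given there. Related upper bounds concern AURC estimation for one scorer [3] and rank statistics over VC classes [4].

**VC dimension of shallow networks** One-hidden-layer threshold networks can have VC dimension $\Omega(W\log W)$, and sigmoid networks inherit this bound by saturating their units [5; 6, Thms. 6.4 and 6.5]. Related bounds hold for nonoverlapping networks [7] and for boxes on the torus [8]. Deep networks admit larger ones [9]. The closest result for shallow networks with *arbitrarily small* parameters is that of Lee, Bartlett and Williamson [10]. It is linear in $W$, and we know of no superlinear published bound in that regime. For upper bounds, the usual method clears the denominators of the sigmoids and counts sign patterns [11]. Li et al. [12, Lem. 6.4] recently obtained the bound $2s\log(12s)$ for depth-two sigmoid circuits with $s$ gates in which only the biases vary.

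**Borrowed techniques** Our construction separates a Cauchy-type signal from interference that lies in a small space of polynomials. The same algebraic pattern underlies cross subspace alignment in private information retrieval [13]. The statistical arguments use the standard hypercube method for lower bounds and the long ghost sample of [14].

## 3 Our Results: The Cost of Learnable Thresholds

Sec. 3.1 fixes the model, Sec. 3.2 presents the construction, and Sec. 3.3 states its consequences. Proofs are in Apps. A and B.

### 3.1 Problem formulation

For $\beta>0$, the SLR class and its acceptance sets are

$$\mathcal S\doteq\Big\{\sum_{t\in[T]}\omega_t\tanh\frac{x_t-\gamma_t}{\beta}:\ \boldsymbol\omega\ge0,\ \sum_t\omega_t=1,\ \boldsymbol\gamma\in[0,1]^T\Big\},\qquad \mathcal A\doteq\big\{\{S\ge b\}:S\in\mathcal S,\ b\in\mathbb R\big\}.\tag{3.1}$$

The proof in [1] uses its regularity assumption through a Lipschitz constant for the distribution function of $S(\boldsymbol x)$. We make this constant explicit.

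**Assumption 1** (Regularity with constant $L$)**.** *For every $S\in\mathcal S$, the variable $S(\boldsymbol x)$ has a density bounded by $L$.*

The class in [1] allows $\sum_t\omega_t\le1$. We normalize the weights because no density bound can hold uniformly as $\boldsymbol\omega\to0$. Rescaling a scorer does not change its AURC.

Let $\mathcal P_L$ be the set of distributions satisfying Assp. 1. A *learner* is any possibly randomized map from $N$ iid observations to a scorer $\widehat s$, which need not belong to $\mathcal S$. The minimax excess AURC is

$$\mathcal R\doteq\inf_{\widehat s}\sup_{P\in\mathcal P_L}\Big(\mathbb E\,\mathrm{AURC}(\widehat s)-\inf_{S\in\mathcal S}\mathrm{AURC}(S)\Big).\tag{3.2}$$

### 3.2 Reading the thresholds: our construction

**Why is this difficult?** On a short interval, a smooth unit $\psi$ reveals its threshold only through the Taylor coefficients in $\psi'(y)=\sum_lA_ly^l$. To extract an arbitrary bit of a threshold with $D$ possible values, we combine $D$ of these coefficients. However, low-order terms dominate high-order ones. Removing them by finite differences takes about $D$ units per threshold, which leaves only about $(T/D)\log D$ bits in total.

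**Sharing the cancellation** We make all thresholds share this cost. For small $\varepsilon$ and $|z|\ge1$,

$$\boxed{\varepsilon^{-l}z^{l-1}\,\psi'(\varepsilon/z)=(\text{a polynomial in }z\text{ of degree}<l)+A_l/z+O(\varepsilon).}\tag{3.3}$$

To read unit $i$, we give each unit $i'$ a value of $z$ that is affine in $i'-i$. The polynomial parts then add up to **one polynomial in $i$, however many units there are**, and $O(D)$ auxiliary units cancel it. The factor $1/z$ isolates unit $i$.

An *exponential polynomial* is a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

**Proposition 2** (Readout)**.** *Let $\phi$ be real analytic on an open interval and not an exponential polynomial. Let $J,J'$ be nonempty open intervals with $J-J'$ inside the domain of $\phi$, and put $F_{\boldsymbol\gamma}(\boldsymbol x)\doteq\sum_{t\in[T]}\phi(x_t-\gamma_t)$. Let $D\ge2$, let $q_1,\dots,q_K:[D]\to\{\pm1\}$ be arbitrary, and let $B,r$ be positive integers with*

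$$Br+2B+2rKD\le T.\tag{3.4}$$

*Then there are $x_0\in J$ and points $\boldsymbol x^{iam}\in J^T$, indexed by $(i,a,m)\in[B]\times[r]\times[K]$, with the following property. For every table $j:[B]\times[r]\to[D]$, some $\boldsymbol\gamma\in(J')^T$ satisfies*

$$\operatorname{sign}\big(F_{\boldsymbol\gamma}(\boldsymbol x^{iam})-F_{\boldsymbol\gamma}(x_0\mathbf 1)\big)=q_m(j(i,a))\qquad\forall\,i,a,m.\tag{3.5}$$

### 3.3 Theoretical analysis

**Theorem 3** (Capacity)**.** *Let $T\ge8$.*

*(i) For every $\beta>0$, we have $|\mathrm{VC}(\mathcal A)-T\log_2T|\le CT\log\log T$.*

*(ii) Let $\phi$ be real analytic on an open interval containing $J-J'$, where $J,J'$ are nonempty open intervals. Consider the sets $\{\boldsymbol x\in J^T:\sum_t\phi(x_t-\gamma_t)\ge b\}$ with $\boldsymbol\gamma\in(J')^T$ and $b\in\mathbb R$. If $\phi$ is an exponential polynomial whose equation has order $d$, their VC dimension is at most $dT+1$. Otherwise it is at least $T\log_2T-CT\log\log T$.*

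Since $\beta\tanh(u/\beta)\to u$, SLR tends to SCR as $\beta\to\infty$, up to scale and shift. The acceptance sets of SCR are halfspaces and have VC dimension at most $T+1$. The capacity is therefore discontinuous at infinite temperature.

The leading constant has a statistical meaning. Let $\mathcal Q$ consist of the distributions in $\bigcup_L\mathcal P_L$ for which $\Pr(\eta=1)=1/2$ and some set in $\mathcal A$ accepts exactly the correct predictions, almost surely. On $\mathcal Q$, the best ensemble has AURC $(1-\log2)/2\approx0.153$, and a random ranking has AURC $1/2$.

**Theorem 4** (Sharp sample threshold)**.** *Fix $\zeta\in(0,1)$. There is $c_\zeta>0$ such that, as $T\to\infty$ and uniformly in $\beta>0$,*

$$\inf_{\widehat s}\sup_{P\in\mathcal Q}\mathbb E\,\mathrm{AURC}(\widehat s)\ \begin{cases}\ge\frac12-o(1)&\text{if }N\le(1-\zeta)T\log_2T,\\[2pt] \le\frac12-c_\zeta+o(1)&\text{if }N\ge(1+\zeta)T\log_2T.\end{cases}\tag{3.6}$$

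Thus the number of labels per parameter can tend to infinity, and a perfect ensemble can exist, while no learner improves appreciably on a random ranking. The next theorem allows label noise and accounts for the regularity constant.

**Theorem 5** (Minimax excess AURC)**.** *Let $T\ge8$, $N\ge1$, $\beta>0$ and $C_\beta T^2\le L<\infty$, where $C_\beta\doteq16e^{4/\beta}(2+\beta)^{1024}$. Put*

$$\Lambda\doteq\frac{\log L}{\log(2+\beta)},\qquad V\doteq T\log\min\{T,\Lambda\}.$$

*Then*

$$\boxed{C^{-1}\min\big\{1,\sqrt{V/N}\big\}\le\mathcal R\le C\min\big\{1,\sqrt{V/N}\big\}.}\tag{3.7}$$

*The upper bound is attained by minimizing $\mathcal L_A(\cdot\,;\kappa)$ over $\mathcal S$, for any $0<\kappa\le\max\{L,N\}^{-5}$.*

For fixed $\beta$ and $L\ge C_\beta T^2$, this settles how far Eq. (2.3) can be improved in expectation. (1) The powers of $T$ and $N$ are optimal. (2) Every factor involving $\log N$ or $\log(1/\kappa)$ can be removed when $\kappa$ is small. (3) No learner attains $\sqrt{T/N}$. For $N\ge V$, the rate is $\sqrt{T\log\log T/N}$ when $L$ is polynomial in $T$. It rises to $\sqrt{T\log T/N}$ once $\log L$ is a power of $T$.

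The construction also applies to fully connected networks.

**Corollary 6** (Networks with small parameters)**.** *Let $\phi$ be real analytic near $0$ and not an exponential polynomial. Let $\nu>0$ and $n>T\ge9$. Consider the classifiers*

$$\operatorname{sign}\Big(b_0+\sum_{t\in[T]}\omega_t\,\phi(\langle\boldsymbol w_t,\boldsymbol x\rangle+b_t)\Big),\qquad\boldsymbol x\in(-\nu,\nu)^n,$$

*with all $W=(n+2)T+1$ parameters in $(-\nu,\nu)$. Their VC dimension is at least $(n-T)(T\log_2T-CT\log\log T)$. For $n\ge2T$ and large $T$, this is $\Omega(W\log T)$.*

## 4 Conclusion

In the worst case, a learnable threshold costs $\log_2T$ labels at every temperature. Saturation is not needed for this cost, because many smooth units can share the cancellation of their low-order terms. At a fixed temperature, a density bound $L\ge C_\beta T^2$ reduces the cost to order $\log\min\{T,\log L\}$ and no further. SoftRank-AURC with normalized weights and small $\kappa$ is minimax optimal throughout this range.

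## 5 Limitations

The hard distributions have structure at very fine scales, and the constants are not optimized. The results do not predict performance for the ten scorers used in [1], and we report no experiments. Thm. 5 does not cover $L<C_\beta T^2$. Its upper bound is in expectation and concerns a global minimizer with small $\kappa$, so it does not address optimization or the smoothing bias at larger $\kappa$. We prove a matching $T\log_2T$ upper bound only for tanh.

## A Technical Details of the Construction

We write $O^*(u)$ for a quantity of absolute value at most $u$.

### A.1 The Alignment Lemma

**Lemma 7** (Alignment)**.** *Let $D\ge2$ and $0<h\le1$. Let $\psi_1,\dots,\psi_D\in C^{D+1}([-h,h])$ vanish at $0$, and suppose that the matrix $A_{jl}\doteq\psi_j^{(l+1)}(0)/l!$, for $j\in[D]$ and $0\le l<D$, is invertible. Fix positive integers $B,r$ and maps $q_1,\dots,q_K:[D]\to\{\pm1\}$. Let*

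$$R\ge\max\Big\{4B,\ D,\ 1/h,\ \|A^{-1}\|_{\infty\to\infty},\ \max_{j,\ 1\le l\le D+1}\|\psi_j^{(l)}\|_\infty\Big\},$$

*and let $0<\varepsilon\le R^{-5}$, $\Gamma\doteq\varepsilon^{-2D}$ and $0<\delta\le\Gamma^{-3}$. There are points $\boldsymbol y^{iam}\in[-h,h]^{[B]\times[r]}$ such that every table $j:[B]\times[r]\to[D]$ satisfies*

$$\sum_{i',a'}\psi_{j(i',a')}\big(y^{iam}_{i'a'}\big)=E_i+\delta P_{am}(i/B)+\delta\,q_m(j(i,a))+O^*(\delta/2)\qquad\forall\,i,a,m.\tag{A.1}$$

*Here $|E_i|\le BrR\varepsilon$, and $P_{am}$ is a polynomial of degree less than $D$ with coefficients bounded by $\Gamma$. Both may depend on the table.*

*Proof.* Put $\boldsymbol\lambda_m\doteq A^{-1}q_m$, so that $\sum_lA_{jl}\lambda_{ml}=q_m(j)$ and $|\lambda_{ml}|\le R$. Define

$$z_{ii'}\doteq1+4B(i'-i),\qquad c_m(z)\doteq\frac1z\sum_{l=0}^{D-1}\lambda_{ml}\Big(\frac z\varepsilon\Big)^l,\qquad y^{iam}_{i'a'}\doteq\frac{\varepsilon}{z_{ii'}}+\delta\,\mathbb I\{a'=a\}\,c_m(z_{ii'}).$$

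We have $1\le|z_{ii'}|\le R^2$, so $|c_m(z_{ii'})|\le DR(R^2/\varepsilon)^{D-1}\le\Gamma$. Every coordinate is therefore at most $\varepsilon+\delta\Gamma\le2\varepsilon\le h$ in absolute value.

Set $E_i\doteq\sum_{i',a'}\psi_{j(i',a')}(\varepsilon/z_{ii'})$, which obeys the stated bound. Expanding to first order in $\delta$, the left side of Eq. (A.1) equals

$$E_i+\delta\sum_{i'}c_m(z_{ii'})\,\psi'_{j(i',a)}(\varepsilon/z_{ii'})+O^*(BR\delta^2\Gamma^2/2).\tag{A.2}$$

The remainder is $O^*(\delta/8)$.

For $0\le l<D$, Taylor's theorem gives

$$y^{-l}\psi_j'(y)=\sum_{l'<l}A_{jl'}y^{l'-l}+A_{jl}+O^*(R|y|).$$

Take $y=\varepsilon/z$ with $|z|\ge1$, multiply by $\lambda_{ml}/z$, and sum over $l$. This yields

$$c_m(z)\psi_j'(\varepsilon/z)=p_{mj}(z)+\frac{q_m(j)}z+O^*(DR^2\varepsilon),\qquad p_{mj}(z)\doteq\sum_{0\le l'<l<D}\lambda_{ml}A_{jl'}\,\varepsilon^{l'-l}z^{l-l'-1}.\tag{A.3}$$

All powers of $z$ in $p_{mj}$ are nonnegative, so it is a polynomial of degree at most $D-2$.

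Now substitute Eq. (A.3) into Eq. (A.2). The error terms sum to at most $BDR^2\varepsilon\le1/8$. Since $z_{ii}=1$ and $|z_{ii'}|\ge4B-1$ for $i'\ne i$, the terms $q_m/z$ sum to $q_m(j(i,a))+O^*(1/4)$. The polynomial terms sum to $P_{am}(i/B)$, where

$$P_{am}(u)\doteq\sum_{i'}p_{m,j(i',a)}(1+4Bi'-4B^2u).$$

The absolute coefficients of each affine argument sum to at most $R^2$. Hence the coefficients of $P_{am}$ are at most $BD^2R^2\varepsilon^{1-D}R^{2(D-2)}\le\Gamma$. The three errors total at most $\delta/2$. □

### A.2 Proof of Proposition 2 (readout)

*Proof.* Since $\phi$ is analytic and not affine, we can choose $x_0\in J$ and $\gamma_0\in J'$ such that $\phi'$ and $\phi''$ are nonzero at $u_0\doteq x_0-\gamma_0$. Write $x_t=x_0+y_t$ and $\gamma_t=\gamma_0+g_t$. Fix $h\in(0,1]$ so small that $|y_t|,|g_t|\le h$ keeps these values in $J$ and $J'$. Then

$$F_{\boldsymbol\gamma}(\boldsymbol x)-F_{\boldsymbol\gamma}(x_0\mathbf 1)=\sum_t\Psi(y_t,g_t),\qquad\Psi(y,g)\doteq\phi(u_0+y-g)-\phi(u_0-g).$$

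A unit with $y_t=0$ contributes nothing.

**Storage units.** The functions $g\mapsto\phi^{(l+1)}(u_0-g)$, for $0\le l<D$, are linearly independent on $[-h,h]$. Otherwise $\phi$ would solve a constant-coefficient equation on an interval, and hence on its whole domain. So there are $g^1,\dots,g^D\in[-h,h]$ at which their evaluation matrix is invertible. Lem. 7 then applies to $\psi_j\doteq\Psi(\cdot,g^j)$ with some finite $R$. We use $Br$ units with inputs $\boldsymbol y^{iam}$ and offsets $g^{j(i',a')}$.

**Units that cancel $E_i$.** Because $\phi'(u_0)\ne0$, for small $\alpha\ne0$ there is $\alpha'\in[-h,h]$ with $\Psi(\alpha',0)=-\Psi(\alpha,0)$. Because $\phi''(u_0)\ne0$, both maps

$$g\mapsto\Psi(\alpha,g)+\Psi(\alpha',0),\qquad g\mapsto\phi'(u_0-g)-\phi'(u_0)$$

vanish at $0$ with nonzero derivative. Their ranges on $[-h,h]$ therefore contain some interval $[-\mu,\mu]$ with $\mu>0$. Fix $\varepsilon\le R^{-5}$ with $BrR\varepsilon\le\mu$.

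For each $i\in[B]$, add two units. They receive $(\alpha,\alpha')$ on points with first index $i$, and $(0,0)$ on all other points. The second has offset $0$. Choose the offset of the first so that the pair contributes exactly $-E_i$.

**Units that cancel $P_{am}$.** Write $P_{am}(u)=\sum_{l<D}p_{aml}u^l$. For each $(a,m,l)$, add two units. On points with indices $(a,m)$ they receive $(v,-v)$, where $v\doteq\delta\Gamma(i/B)^l/\mu$. On all other points they receive $(0,0)$. The second has offset $0$, and the first has an offset $g$ with

$$\phi'(u_0-g)-\phi'(u_0)=-\mu p_{aml}/\Gamma.$$

The pair contributes $-\delta p_{aml}(i/B)^l+O(\delta^2)$, with a constant independent of $\delta$ and of the table. Choose $\delta\le\Gamma^{-3}$ so small that $|v|\le h$ and the $D$ remainders at each point total at most $\delta/4$.

We have used $Br+2B+2rKD\le T$ units. Give any others $y_t=0$. No input depends on the table. By Eq. (A.1), the total at $\boldsymbol x^{iam}$ is $\delta q_m(j(i,a))+O^*(3\delta/4)$, which proves Eq. (3.5). □

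### A.3 A Quantitative Version for tanh

Call $\boldsymbol x_1,\dots,\boldsymbol x_M$ *$\rho$-shattered* if, for every $\boldsymbol\xi\in\{\pm1\}^M$, some $S\in\mathcal S$ and $b\in\mathbb R$ satisfy $\xi_u(S(\boldsymbol x_u)-b)\ge\rho$ for all $u$.

**Lemma 8** (Shattering with a margin)**.** *Let $k\ge1$ be an integer with $4k2^k\le T$. Some $M\ge\max\{2,Tk/8\}$ points of $[1/4,3/4]^T$ are $\rho$-shattered with $\rho=T^{-1}(2+\beta)^{-8^{k+2}}$.*

*Proof.* Put $h\doteq1/(4\beta+2)$. Parametrize scores by $\frac12+\beta\operatorname{artanh}y$ and thresholds by $\frac12+\beta\operatorname{artanh}g$, with $|y|,|g|\le h$. These values lie in $[1/4,3/4]$, because $\operatorname{artanh}h\le h/(1-h)$. By the addition formula for tanh, the output of a unit minus its output at $y=0$ is

$$\Psi(y,g)\doteq\frac{y-g}{1-gy}+g=\frac{(1-g^2)y}{1-gy}.$$

Apply Lem. 7 with $D=2^k$, $B=kD$, $r=1$, $K=k$ and $\psi_j=\Psi(\cdot,g^j)$, where $g^j\doteq jh/D$. Let $q_m(j)$ be the $m$th binary digit of $j-1$, written as a sign.

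Here $A_{jl}=(1-(g^j)^2)(l+1)(g^j)^l$, a rescaled Vandermonde matrix. The Lagrange basis polynomials at the nodes $g^j$ have coefficients at most $(2D/h)^{D-1}$. Hence $\|A^{-1}\|_{\infty\to\infty}\le\frac43D(2D/h)^{D-1}$. Moreover,

$$|\partial_y^l\Psi(y,g)|=\frac{l!\,|g|^{l-1}(1-g^2)}{(1-gy)^{l+1}}\le2\,l!\qquad(l\ge1).$$

We may therefore take $R=(2D/h)^D$, $\varepsilon=R^{-5}$ and $\delta=R^{-30D}$.

This time we cancel the unwanted terms with weights. Attach to point $(i,m)$ the vector

$$\boldsymbol v\doteq\big(\boldsymbol e_i,\ \boldsymbol e_m\otimes((i/B)^l)_{0\le l<D}\big)\in[0,1]^{2B}.$$

For every table there is $\boldsymbol w\in[-1,1]^{2B}$ with $\langle\boldsymbol w,\boldsymbol v\rangle=-E_i-\delta P_{1m}(i/B)$ at all points. Add $2B$ units with inputs $y_t=v_t/R^2$ and weights $R^2(1+w_t)\ge0$. Add one more with input $-\sum_tv_t/R^2$ and weight $R^2$. These inputs lie in $[-h,h]$, since $\sum_tv_t\le D+1\le R$. Give all the added units $g=0$. As $\Psi(y,0)=y$, they contribute exactly $\langle\boldsymbol w,\boldsymbol v\rangle$.

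With weight one on the storage units, this block has $3B+1\le4B$ units and total weight at most $6BR^2$. It realizes every sign pattern on $Bk$ points with margin $\delta/2$.

Take $\lfloor T/(4B)\rfloor\ge\max\{1,T/(8B)\}$ disjoint blocks, and give unused units weight zero. Each point has $y=0$ outside its own block, so the blocks do not interact. The total weight is at most $3TR^2/2$. After normalizing the weights and taking $b=S(\frac12\mathbf 1)$, the margin is at least

$$\frac{\delta}{3TR^2}\ge\frac{R^{-32D}}T.$$

Finally, $2D/h=2^k(8\beta+4)\le(2+\beta)^{k+3}\le(2+\beta)^{2D}$. Thus $R^{32D}\le(2+\beta)^{64D^3}$, and $64D^3=8^{k+2}$. □

## B Proofs for Theoretical Results

We use three published results. Below, $P_N$ denotes the empirical measure.

**Theorem 9** (Consequence of Theorem 2 of [15])**.** *Given $m\ge n$ real polynomials of degree at most $d$ in $n$ variables, the set where none vanishes has at most $(8edm/n)^n$ connected components.*

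**Theorem 10** (Corollary 5.1 of [16], with the covering bound of [17])**.** *Let a class of sets have VC dimension at most $v$, where $v\ge1$, and let each set have probability at most $p\in(0,1]$. Under the usual measurability conditions,*

$$\mathbb E\sup_A|(P_N-P)(A)|\le C\,\Phi_v(p),\qquad\Phi_v(p)\doteq\sqrt{\frac{vp\log(e/p)}N}+\frac{v\log(e/p)}N.$$

**Theorem 11** (Theorem 8.2 of [18])**.** *Let $f$ be analytic and bounded by $1$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. Its Chebyshev truncation of degree $d$ has error at most $2\varrho^{-d}/(\varrho-1)$ on $[-1,1]$.*

### B.1 Capacity

#### B.1.1 Proof of Theorem 3 (VC dimension)

*Proof.* If $\phi$ solves an equation of order $d$, its translates lie in the $d$-dimensional solution space. The functions $F_{\boldsymbol\gamma}-b$ then lie in a linear space of dimension at most $dT+1$, which bounds the VC dimension.

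Otherwise, we may assume that $T$ is large, since the lower bound is vacuous for bounded $T$. Set

$$k\doteq\lfloor\log_2T-5\log_2\log_2T\rfloor,\qquad D\doteq2^k,\qquad r\doteq k,\qquad B\doteq\Big\lfloor\frac{T-4k^3D}{k+2}\Big\rfloor.\tag{B.1}$$

Then Eq. (3.4) holds for every $K\le2k^2$, and $Br=T-O(T/\log T)$. Apply Prop. 2 with the $K=k$ binary digits as queries. It shatters $Brk=T\log_2T-O(T\log\log T)$ points, proving (ii).

Exponential polynomials are entire, whereas $\tanh(\cdot/\beta)$ has poles. So (ii) gives the lower bound in (i), with $\omega_t=1/T$. If $M\ge T$ points are shattered, Lem. 12 below gives $M/T\le\log_2T+3\log_2(66M/T)$. This implies $M/T\le\log_2T+C\log\log T$. □

#### B.1.2 Proof of Lemma 12 (growth function)

**Lemma 12** (Growth function)**.** *On $M\ge T$ points, $\mathcal A$ induces at most $\Pi(M)\doteq T^T(66M/T)^{3T}$ subsets.*

*Proof.* Write $u_{it}=e^{2x_{it}/\beta}$ and $a_t=e^{2\gamma_t/\beta}$. Unit $t$ outputs $(u_{it}-a_t)/(u_{it}+a_t)$ at point $i$. Multiplying $S(\boldsymbol x_i)-b$ by $\prod_t(u_{it}+a_t)>0$ gives a polynomial that is linear and homogeneous in $(\boldsymbol\omega,b)$ and has degree at most $T$ in $\boldsymbol a$. Lowering $b$ slightly makes all signs strict, and rescaling puts $(\boldsymbol\omega,b)$ in $(-1,1)^{T+1}$.

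A direct use of Thm. 9 would lose a factor of two in the VC dimension, so we first balance the degrees. Let $\mathsf C$ be the Chebyshev polynomial of degree $T$, and substitute $(\boldsymbol\omega,b)=(\mathsf C(w_1),\dots,\mathsf C(w_{T+1}))$. Adjoin the polynomials $1-\mathsf C(w_t)^2$. We now have $M+T+1$ polynomials of degree at most $2T$ in $2T+1$ variables.

The zeros of $1-\mathsf C^2$ divide $[-1,1]$ into $T$ open intervals, each of which $\mathsf C$ maps onto $(-1,1)$. Each induced subset thus accounts for at least $T^{T+1}$ components, one for each choice of intervals. Different subsets give different components. By Thm. 9, the number of subsets is at most $(24eM)^{2T+1}/T^{T+1}\le\Pi(M)$. □

#### B.1.3 Proof of Corollary 6 (small parameters)

*Proof.* Shrink $\nu$ so that $\nu\le1$ and $\phi$ is analytic on $(-\nu,\nu)$. Put $\lambda\doteq\nu/2$, and fix $|g_*|<\lambda^2$ with $\phi'(g_*)\ne0$. Take the shattered set from App. B.1.1 for $T-1$ units, with $J=J'=(-\nu',\nu')$ and $\nu'<\lambda^2$. The network inputs are $(\boldsymbol x/\lambda,\lambda\boldsymbol e_l)$, where $\boldsymbol x$ ranges over this set and $l\in[n-T+1]$.

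Given a labeling, choose $\boldsymbol\gamma^l$ realizing its $l$th part as in Eq. (3.5). Give unit $t<T$ weight $\lambda$ on input $t$ and weight $-\gamma^l_t/\lambda$ on indicator $l$. Give unit $T$ weight $g_l/\lambda$ on indicator $l$, where

$$\phi(g_l)=\phi(g_*)+(T-1)\phi(0)-F_{\boldsymbol\gamma^l}(x_0\mathbf 1).$$

All other hidden parameters are zero. The right side tends to $\phi(g_*)$ uniformly as $\nu'\to0$, so a solution with $|g_l|<\lambda^2$ exists for small $\nu'$.

The sum of the hidden outputs, minus the constant $\phi(g_*)+(T-1)\phi(0)$, equals $F_{\boldsymbol\gamma^l}(\boldsymbol x)-F_{\boldsymbol\gamma^l}(x_0\mathbf 1)$. This has the required sign. Scaling the output layer by a small positive number puts all parameters in $(-\nu,\nu)$. □

### B.2 The Sample Threshold

#### B.2.1 Proof of Lemma 13 (hard distributions)

Fix $\boldsymbol x_1,\dots,\boldsymbol x_M\in[1/4,3/4]^T$, $\rho\in(0,1]$ and $\tau\in(0,1/2]$. For $\boldsymbol\xi\in\{\pm1\}^M$, define $P_{\boldsymbol\xi}$ as follows. Draw a cell $u\in[M]$ uniformly. Set $\boldsymbol x=\boldsymbol x_u+U\mathbf 1$, with $U$ uniform on $|U|\le\rho\min\{1,\beta\}/8$. Independently of $U$, let $\eta=1$ with probability $1/2-\tau\xi_u$.

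**Lemma 13** (Hard distributions)**.** *(i) $P_{\boldsymbol\xi}$ satisfies Assp. 1 with constant $4(2+\beta)e^{2/\beta}/\rho$, and $|S(\boldsymbol x)-S(\boldsymbol x_u)|<\rho$ for all $S\in\mathcal S$.*

*(ii) Let $\boldsymbol\xi$ be random, and let $\bar\xi_u$ be the posterior mean of $\xi_u$ given the sample and its cell indices. Every learner satisfies*

$$\mathbb E\,\mathrm{AURC}(\widehat s)\ge\frac12-\tau\Big(\frac2M\sum_u\mathbb E\,\bar\xi_u^{\,2}\Big)^{1/2}.\tag{B.2}$$

*Proof.* The derivative of $U\mapsto S(\boldsymbol x_u+U\mathbf 1)$ lies between $e^{-2/\beta}/\beta$ and $1/\beta$. This gives (i).

For (ii), let $w_u$ be the mean of $-\log Q_{\widehat s}$ on cell $u$. The law of $\boldsymbol x$ does not depend on $\boldsymbol\xi$, so $w_u$ depends only on the learner's output. Since $-\log Q_{\widehat s}$ is standard exponential, $\frac1M\sum_uw_u=1$ and $\frac1M\sum_uw_u^2\le2$. By Eq. (2.1),

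$$\mathrm{AURC}(\widehat s)=\frac12-\frac\tau M\sum_u\xi_uw_u.$$

Conditioning replaces $\xi_u$ by $\bar\xi_u$, and Cauchy–Schwarz gives Eq. (B.2). □

#### B.2.2 Proof of Theorem 4 (sharp threshold)

*Proof.* **Below the threshold.** Use the parameters in Eq. (B.1), identify $[D]$ with $\mathbb F_2^k$, and put $n_0\doteq\lfloor(1-\zeta/2)k\rfloor$. There are vectors $v_1,\dots,v_{k^2}\in\mathbb F_2^k$ such that, for independent uniform indices $m_0,\dots,m_{n_0}$,

$$\Pr\big(v_{m_0}\in\operatorname{span}\{v_{m_1},\dots,v_{m_{n_0}}\}\big)\le n_0/k^2+2^{n_0-k}=o(1).\tag{B.3}$$

Indeed, the bound holds on average over independent uniform vectors. The first term accounts for a repetition of the index $m_0$.

Apply Prop. 2 to $\tanh(\cdot/\beta)$ with $J=J'=(1/4,3/4)$ and the $2k^2$ queries $j\mapsto\pm(-1)^{\langle v_m,j\rangle}$. There are finitely many tables, so all their sign patterns $\boldsymbol\xi$ are realized with a common margin $\rho\in(0,1]$. Take $\tau=1/2$. Each pattern is balanced, and Lem. 13(i) gives $P_{\boldsymbol\xi}\in\mathcal Q$.

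Draw the table uniformly. The number of observations with a given pair $(i,a)$ is binomial, with mean $N/(Br)\le(1-\zeta+o(1))k$. By Chebyshev's inequality, it is at most $n_0$ with probability $1-o(1)$. Given the data, $j(i,a)$ is uniform on the solutions of the linear equations observed for that pair. A cell therefore has posterior mean zero unless its vector lies in the span of the vectors observed for its pair. By Eq. (B.3), $\frac1M\sum_u\mathbb E\,\bar\xi_u^{\,2}=o(1)$. Now apply Eq. (B.2).

**Above the threshold.** Keep only $N=\lceil(1+\zeta)T\log_2T\rceil$ observations. Choose $A\in\mathcal A$ that accepts exactly the correct ones, and output its indicator. Let $\mathrm{err}(A)\doteq\Pr(\mathbb I_A(\boldsymbol x)\ne1-\eta)$. Fix $\mu>0$ with $(1/2+3\mu)^{1+\zeta}<1/2$.

Draw $N'\doteq\lceil N/\mu\rceil$ further observations. Suppose that a consistent set has $\mathrm{err}(A)>1/2-\mu$. For large $T$, with probability at least $1/2$ it makes at least

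$$(1/2-2\mu)N'\ge(1/2-3\mu)(N+N')$$

mistakes on the new observations. Given the pooled sample, a uniformly chosen subset of size $N$ avoids that many fixed positions with probability at most $(1/2+3\mu)^N$. Since $\log_2\Pi(N+N')=(1+o(1))T\log_2T$, Lem. 12 gives

$$\Pr\big(\mathrm{err}(A)>1/2-\mu\big)\le2\,\Pi(N+N')(1/2+3\mu)^N=o(1).$$

Now suppose that $\mathrm{err}(A)\le1/2-\mu$, so that $p\doteq P(A)\in(0,1)$. With random tie-breaking, the mean of $-\log Q$ on $A$ exceeds its mean on the complement by $-\log p/(1-p)\ge1$. Also,

$$\operatorname{Cov}(\eta,\mathbb I_A)=(\mathrm{err}(A)-1/2)/2\le-\mu/2.$$

Hence $\mathrm{AURC}(\mathbb I_A)=1/2+\operatorname{Cov}(\eta,-\log Q)\le1/2-\mu/2$. Take $c_\zeta=\mu/2$. □

### B.3 The Minimax Rate

#### B.3.1 Proof of Theorem 5 (minimax excess AURC)

*Proof.* **Lower bound.** Let $k$ be the largest integer with $4k2^k\le T$ and $2\cdot8^{k+2}\le\Lambda$. Since $T\ge8$ and $\Lambda\ge1024$, we have $k\ge1$. Maximality gives $\log_2\min\{T,\Lambda\}\le3k+10\le13k$. Thus Lem. 8 supplies $M\ge\max\{2,V/104\}$ points. By Lem. 13(i), the associated distributions satisfy Assp. 1 with constant

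$$\big[4(2+\beta)e^{2/\beta}T\big]\,(2+\beta)^{8^{k+2}}\le\sqrt L\cdot\sqrt L=L.$$

Draw $\boldsymbol\xi$ uniformly, and let $p$ be its fraction of positive entries. Some $S\in\mathcal S$ ranks all positive cells first, and its AURC is $1/2-\tau(2p-1-2p\log p)$. Since $\mathbb E[-p\log p]\ge\mathbb E[p(1-p)]\ge1/8$, the expected AURC of this scorer is at most $1/2-\tau/4$.

Put $n\doteq N/M$ and $\tau\doteq\frac1{100}\min\{1,n^{-1/2}\}$. Let $Z_u$ be the number of correct observations in cell $u$ minus the number of errors there. Bayes' rule gives $\bar\xi_u=\tanh(Z_u\operatorname{artanh}2\tau)$, and therefore

$$\mathbb E\,\bar\xi_u^{\,2}\le9\tau^2\,\mathbb EZ_u^2\le9\tau^2(n+4\tau^2n^2)<10^{-3}.$$

By Eq. (B.2), every learner has expected AURC at least $1/2-\tau/20$. Hence $\mathcal R\ge\tau/5$, as required.

**Upper bound.** If $N<V$, the claim follows from $0\le\mathrm{AURC}\le1$. Otherwise, the excess AURC of a minimizer is at most $2\sup_{S\in\mathcal S}|\mathcal L_A(S;\kappa)-\mathrm{AURC}(S)|$, and Lem. 14 below applies. □

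#### B.3.2 Proof of Lemma 14 (uniform deviation)

**Lemma 14** (Uniform deviation)**.** *In the setting of Thm. 5, let $P\in\mathcal P_L$, $N\ge V$ and $0<\kappa\le H^{-5}$, where $H\doteq\max\{L,N\}$. Then*

$$\mathbb E\sup_{S\in\mathcal S}|\mathcal L_A(S;\kappa)-\mathrm{AURC}(S)|\le C\sqrt{V/N}.$$

*Proof.* **Step 1: thin bands contain few observations.** We claim that, with probability at least $1-N^{-2}$,

$$\#\{i:|S(\boldsymbol x_i)-b|\le H^{-4}\}\le22T\qquad\forall S\in\mathcal S,\ b\in\mathbb R.\tag{B.4}$$

Only $|b|\le2$ matters. Divide the range of $(\boldsymbol\omega,\boldsymbol\gamma,b)$ into at most $H^{21T}$ cubes of side $H^{-6}$. Choose an admissible representative from each cube that contains one. Within a cube, $S-b$ changes by at most $(T+1+1/\beta)H^{-6}\le H^{-4}$.

The band of half-width $2H^{-4}$ for a representative has probability at most $4LH^{-4}$. It contains $22T$ or more observations with probability at most $(4NLH^{-4})^{22T}\le H^{-22T}$. A union bound proves the claim.

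**Step 2: soft ranks are close to hard ranks.** Sort the observations by decreasing $S$, and define

$$\widehat{\mathrm{AURC}}(S)\doteq\sum_i\eta_i\int_{(i-1)/N}^{i/N}(-\log u)\,du.$$

We always have $N\widehat q_i\ge i/2$. Under Eq. (B.4), we also have $|N\widehat q_i-i|\le22T+Ne^{-H}\le23T$. Using $\int_{i-1}^i\log(i/u)\,du\le2/i$ and $N\ge T$, we obtain

$$|\mathcal L_A-\widehat{\mathrm{AURC}}|\le\frac1N\sum_{i=1}^N\Big[\log\Big(1+\frac{46T}i\Big)+\frac2i\Big]\le\frac{CT}N\log\frac{eN}T\le C\sqrt{T/N}.$$

The difference never exceeds $1+\log(2N)$, so the failure of Eq. (B.4) adds at most $C/N$ in expectation.

**Step 3: reduction to acceptance sets.** Define

$$\Delta(A)\doteq|(P_N-P)(A)|+|(P_N-P)(A\times\{1\})|,\qquad Z(c)\doteq\mathbb E\sup_{A\in\mathcal A:\,P(A)=c}\Delta(A).$$

Let $G(c)\doteq\Pr(\eta=1,Q_S\le c)$. Let $\widehat G$ be the piecewise linear function with $\widehat G(i/N)=\frac1N\sum_{i'\le i}\eta_{i'}$, so that $\widehat{\mathrm{AURC}}=\int_0^1\widehat G(c)\,dc/c$.

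Choose a level set $A$ of $S$ with $P(A)=c$. The observations in $A$ form an initial segment of the sorted sample, so $\widehat G(P_N(A))=P_N(A\times\{1\})$. Since $\widehat G$ is $1$-Lipschitz, $|\widehat G(c)-G(c)|\le\Delta(A)$. Both values also lie in $[0,c]$. Thus

$$\mathbb E\sup_S|\widehat{\mathrm{AURC}}-\mathrm{AURC}|\le I\doteq\int_0^1\min\{1,Z(c)/c\}\,dc.$$

For every $v\ge1$,

$$\int_0^1\min\{1,\Phi_v(c)/c\}\,dc\le C\sqrt{v/N}.\tag{B.5}$$

This is immediate when $v\ge N$. Otherwise, splitting at $c=v/N$ bounds the integral by $C\sqrt{v/N}+C(v/N)\log^2(eN/v)$, which suffices.

By Thm. 3, $\mathrm{VC}(\mathcal A)\le Cv_1$ with $v_1\doteq T\log T$. If $\Lambda\ge T$, Thm. 10 and Eq. (B.5) finish the proof. Assume from now on that $\Lambda<T$.

**Step 4: polynomial approximation.** Put $\gamma=(1+w)/2$. Inside the ellipse with $\varrho=1+\beta$, we have $|\operatorname{Im}w|<\beta$. There the argument of $\tanh((x-\gamma)/\beta)$ has imaginary part below $\pi/4$ in absolute value, so the function is analytic and bounded by $1$.

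Since $L\ge2/\beta$, Thm. 11 gives polynomials $p_x(\gamma)$, continuous in $x$, with uniform error at most $L^{-4}$ and degree

$$d\doteq\lceil5\log L/\log(1+\beta)\rceil\le4\Lambda^2.$$

For $\beta\ge1$, the last inequality follows from $\log(2+\beta)\le2\log(1+\beta)$. For $\beta<1$, it follows from $\log(1+\beta)\ge\beta/2$ and $1/\beta\le\frac14\log L$.

For $A=\{S\ge b\}$, define $A'\doteq\{\sum_t\omega_tp_{x_t}(\gamma_t)\ge b\}$. At each point, membership in $A'$ is decided by a polynomial of degree at most $d+1$ in $2T+1$ parameters. By Thm. 9, these sets have VC dimension at most $CT\log(d+1)\le CV$. Furthermore,

$$A\triangle A'\subseteq\{|S-b|\le L^{-4}\},\qquad P(A\triangle A')\le2L^{-3}.\tag{B.6}$$

**Step 5: the case $N\le L$.** Here $H=L$. By Eqs. (B.4) and (B.6), $\mathbb E\sup|\Delta(A)-\Delta(A')|\le CT/N$. If $P(A)=c\ge1/N$, then $P(A')\le\min\{1,2c\}$. Thm. 10 therefore gives $Z(c)\le C\Phi_V(c)$ for $c\ge1/N$. The range $c<1/N$ contributes at most $1/N$, and Eq. (B.5) yields $I\le C\sqrt{V/N}$.

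**Step 6: the case $N>L$.** Here $N>T^2$. For $c\le1/T$, use $Z(c)\le C\Phi_{v_1}(c)$. For $c>1/T$, write

$$\mathbb I_A=\mathbb I_{A'}+\mathbb I_{A\setminus A'}-\mathbb I_{A'\setminus A}.$$

The two classes of differences have VC dimension at most $Cv_1$, by multiplying growth functions and applying Sauer's lemma. Their members have probability at most $1/T$, by Eq. (B.6). Hence $Z(c)\le C\Phi_V(c)+C\Phi_{v_1}(1/T)$. Integrating, and again bounding the range $c<1/N$ trivially, gives

$$I\le C\Big(\sqrt{\frac VN}+\frac{\log^2T}{\sqrt N}+\frac{T\log^3N}N\Big)\le C\sqrt{\frac VN}.$$

The last step uses $\log^2T\le C\sqrt T$ and $T<\sqrt N$. Together with Step 2, this proves the lemma. □
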